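\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\md}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}
\title{Sharp Rates for Estimating Learnability and Stitching Error with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of the best linear predictor of a label, or of one representation from another, can be estimated from too few samples to learn the predictor. When the dimension $d$ is proportional to the sample size $n$, the rate $n^{-1/2}$ is attainable if the feature covariance is known or if $d/n$ stays below one. In this paper, we determine the optimal rate for Gaussian data when the covariance is unknown and $d/n$ stays above one. For condition number $\kappa>1$ it is $n^{-\alpha}$ up to logarithms, where $\alpha$ is an explicit ratio of elliptic integrals depending on $d/n$ and $\kappa$. The exponent always lies strictly between $0$ and $1/2$, and it also governs the estimation of a single regression coefficient. If the predictor has bounded norm and the condition number is unrestricted, the rate is $1/\log^2n$, and we find its exact constant. The optimal estimators are affine combinations of higher-order kernel alignments.
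\end{abstract}

\section{Introduction}

Learned representations are often judged by what a linear map can extract from them. A linear probe predicts a label from the features of a network, and a stitching layer maps the features of one network to those of another \citep{lenc,bansal}. For features $x\in\R^d$ and a target $y\in\R^k$, a basic quantity in both settings is
\begin{equation}\label{eq:stitch}
\min_{S\in\R^{k\times d}}\E\|Sx-y\|^2 ,
\end{equation}
which we call the linear stitching error. For $k=1$ it is the noise variance of a linear model, and \citet{kv} call its estimation the problem of \emph{estimating learnability}. There are often more features than samples, so that least squares fits any target perfectly, and the covariance of the features is rarely known. How accurately can \eqref{eq:stitch} then be estimated?

With known covariance, the optimal error for $n\le d\le n^2$ is of order $\sqrt d/n$ \citep{dicker,vg}, which is parametric when $d\asymp n$. The root-$n$ procedures of \citet{jbc} and \citet{clm} likewise rely on knowing the covariance when $d>n$. With unknown covariance, \citet{vg} showed that consistent estimation is impossible once $d$ exceeds a fixed power of $n$ greater than one. \citet{kv} showed that a fixed accuracy $\epsilon$ needs $d^{1-\Theta(1/\log(1/\epsilon))}$ samples for bounded condition number, and $d^{1-\Theta(\sqrt\epsilon)}$ samples for bounded predictors, up to factors depending on $\epsilon$.

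These results leave the rate open when $d/n\to\gamma>1$. The variance bound of Kong and Valiant for $j$ moments carries a factor $j^{O(j)}$, so their guarantees in the two settings become $n^{-c/\log\log n}$ and $O((\log\log n/\log n)^2)$. To our knowledge, it was not known whether the parametric rate, or any polynomial rate, is attainable.

A much easier quantity to estimate is the unnormalized kernel alignment
\[
\E\big[\langle x,x'\rangle\langle y,y'\rangle\big]=\|\E\,xy^T\|_F^2,
\]
where $(x',y')$ is an independent copy of $(x,y)$ \citep{cristianini}. \citet{ihr} bound the excess risk of a stitched network in terms of \eqref{eq:stitch}, and express the regression term and the kernel alignment as two weightings of one spectral sum. We use this spectral form. Passing from one weighting to the other turns out to be a problem of analytic continuation from noisy data.

Our contributions are the following.
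\begin{enumerate}[label=(\alph*),left=0pt]
\item We identify what a sample reveals about the spectral sum.
\begin{itemize}[left=0pt]
\item A spectral weight that is analytic and bounded on the disk with center $1$ and radius $\sqrt{d/n}$ can be estimated with error $\sqrt d/n$, up to logarithms.
\item Conversely, spectra that nearly agree on all such weights can be realized by mixtures of models that no test distinguishes.
\end{itemize}
\item We derive the minimax risk for Gaussian data whenever $d/n$ stays above one.
\begin{itemize}[left=0pt]
\item For condition number $\kappa$ it is $n^{-\alpha}$ up to logarithms, with $\alpha$ given in \eqref{eq:alpha}. For every $\gamma>1$ and $\kappa>1$, a polynomial rate is attainable and the parametric rate is not. The same holds for a single regression coefficient.
\item For bounded predictors it is asymptotic to an explicit constant over $\log^2n$.
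\item For $n=d^s$ with $s<1$ it converges to an explicit step function of $s$, away from the jumps. This gives the exact exponents in the sample complexities of \citet{kv}.
\end{itemize}
\end{enumerate}

\paragraph{Structure of the paper} Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:align} introduces higher-order alignments and bounds their variance. Section~\ref{sec:main} derives the minimax risk, and Section~\ref{sec:concl} concludes. Three lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Setup} We observe $n$ independent copies $(x_i,y_i)$ of a centered Gaussian vector $(x,y)\in\R^d\times\R^k$ with $\E\|y\|^2=1$. Write $\Sigma=\E\,xx^T$ and $\Sigma_{1,2}=\E\,xy^T$. The minimum-norm solution of \eqref{eq:stitch} is $S_*=\Sigma_{1,2}^T\Sigma^{\dagger}$. The stitching error equals $1-Q$, where
\[
Q=\E\|S_*x\|^2\in[0,1]
\]
is the explained variance. It therefore suffices to estimate $Q$.

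\paragraph{Model classes} We consider the two settings of \citet{kv}:
\[
\cP_\kappa=\{\kappa^{-1}I\preceq\Sigma\preceq I\}\quad(1<\kappa<\infty),\qquad
\cP_\infty=\{\Sigma\preceq I,\ \|S_*\|_F\le1\}.
\]
The minimax risk is
\[
\cM_\kappa(n,d)=\inf_{\widehat Q}\sup_{\cP_\kappa}\E|\widehat Q-Q|.
\]
All bounds hold for every $k\ge1$, and the lower bounds use only one nonzero coordinate of $y$.

\paragraph{Notation} Fix $\kappa\in(1,\infty]$ and $\delta\in(0,1)$, and assume throughout that $n\le(1-\delta)d$. The positive constants $c,C$ depend only on $\kappa,\delta$, and $n$ is assumed larger than such a constant. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $d$ and $k$. We set
\[
\rho=\sqrt{n/d},\qquad \eta=\sqrt d/n,\qquad L=\log n,\qquad
\cD=\{\lambda\in\mathbb C:|\lambda-1|<1/\rho\}.
\]
Note that $\rho\eta=n^{-1/2}$, that $0\in\cD$, and that $c/\rho\le|\lambda|\le2/\rho$ on $\partial\cD$.

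\paragraph{Chebyshev expansions} Let $T_m$ be the Chebyshev polynomials. For $R>1$, let $\cB_R$ be the open ellipse bounded by $\{(w+w^{-1})/2:|w|=R\}$. On $\cB_R$ we have $|T_m|\le R^m$. If $G$ is analytic on $\cB_R$ and $|G|\le M$, then
\begin{equation}\label{eq:cheb}
G=\sum_{m\ge0}a_mT_m\quad\text{with}\quad|a_m|\le2MR^{-m}
\end{equation}
\citep[Theorem 8.1]{trefethen}. The series converges locally uniformly on $\cB_R$.

\section{Higher-Order Kernel Alignment}\label{sec:align}

This section describes the statistics from which our estimators are built. We give their empirical and spectral forms and then their statistical properties.

\subsection{Empirical and population alignments}

Let $K_1(i,i')=\langle x_i,x_{i'}\rangle$ and $K_2(i,i')=\langle y_i,y_{i'}\rangle$. The empirical alignment of order $t$ is
\[
\widehat A_t=\operatorname*{avg}_{i_0,\dots,i_{t+1}\ \mathrm{distinct}}
K_1(i_0,i_1)\cdots K_1(i_t,i_{t+1})\,K_2(i_{t+1},i_0).
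\]
Its mean is $\operatorname{Tr}(\Sigma_{1,2}^T\Sigma^t\Sigma_{1,2})$, and $t=0$ gives the usual unnormalized alignment. These are symmetrized versions of the statistics of \citet{kv}. \citet{pospisil} use related moment statistics to estimate shape distances between representations.

\paragraph{Spectral interpretation} Let $(\lambda_i,\phi_i)$ be the eigenpairs of $\Sigma$, and define the \emph{spectral measure}
\[
\nu=\sum_{i:\lambda_i>0}\|\Sigma_{1,2}^T\phi_i\|^2\,\delta_{\lambda_i}.
\]
Then
\[
\E\widehat A_t=\int\lambda^t\md\nu,\qquad Q=\int\lambda^{-1}\md\nu,\qquad \|S_*\|_F^2=\int\lambda^{-2}\md\nu .
\]
In particular, $\nu$ has mass at most $Q\le1$ when $\Sigma\preceq I$.

\subsection{Statistical properties}

It is important to expand around $\lambda=1$. Define
\[
\mu_j=\int(1-\lambda)^j\md\nu,\qquad
\widehat\mu_j=\sum_{t=0}^j\binom jt(-1)^t\widehat A_t .
\]
The noise in $\widehat\mu_j$ grows by the factor $1/\rho$ per degree. Any additional constant factor per degree would change the final exponent.

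\begin{lem}\label{lem:var}
If $\Sigma\preceq I$ and $(j+2)^2\le n$, then
\[
\|\widehat\mu_j-\mu_j\|_{L^2}\le22\,(j+2)^{3/2}\,\eta\,\rho^{-j}.
\]
\end{lem}

The proof is in Appendix~\ref{app:var}. Summing over $j$ gives estimators for analytic weights.

\begin{lem}\label{lem:analytic}
Let $h$ be analytic on $\cD$, real on the real axis, and bounded by $M$. There is a linear combination $\widehat I_h$ of the alignments $\widehat A_t$ such that, whenever $\Sigma\preceq I$,
\[
\E\Big|\widehat I_h-\int h\md\nu\Big|\le CM\eta L^{5/2}.
\]
\end{lem}

\begin{proof}
Write $h(\lambda)=\sum_jh_j(1-\lambda)^j$. Cauchy's inequality gives $|h_j|\le M\rho^j$. Put $J=\lceil L/\delta\rceil$ and $\widehat I_h=\sum_{j\le J}h_j\widehat\mu_j$. Since $0\le\mu_j\le1$ and $\rho\le e^{-\delta/2}$, the bias is at most $M\rho^J/(1-\rho)\le CMn^{-1/2}\le CM\eta$. By Lemma~\ref{lem:var}, the standard deviation is at most $22M\eta(J+2)^{5/2}$.
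\end{proof}

\section{Stitching Error: Optimal Estimation from Alignments}\label{sec:main}

The weight that defines $Q$ is $1/\lambda$. Its pole lies inside $\cD$ exactly when $d>n$, so Lemma~\ref{lem:analytic} can be applied only to approximations of it. In this section, we first show that every estimator faces this obstruction. We then solve the approximation problem.

\subsection{Indistinguishable spectral measures}

The following lemma is a converse to Lemma~\ref{lem:var}.

\begin{lem}\label{lem:lower}
Let $\nu_0,\nu_1$ be finitely supported nonnegative measures on $[\max\{\kappa^{-1},L^{-3}\},1]$, with
\[
q_i:=\int\lambda^{-1}\md\nu_i\le1-1/L .
\]
If $\kappa=\infty$, assume also that $\int\lambda^{-2}\md\nu_i\le1-1/L$. Suppose that
\begin{equation}\label{eq:match}
m_j:=\int(1-\lambda)^j\md(\nu_1-\nu_0)\quad\text{satisfies}\quad|m_j|\le\eta\rho^{-j}L^{-3}\quad\text{for all }j\ge0.
\end{equation}
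Then $\cM_\kappa(n,d)\ge(\tfrac12-o(1))\,|q_1-q_0|-C\sqrt{L/n}$.
\end{lem}

The proof is in Appendix~\ref{app:lower}. Moment-matched priors go back to \citet{lns} and \citet{cailow}, and \citet{vg} and \citet{kv} hide matched spectra behind a random rotation. To obtain the exact factor $\rho^{-j}$, we divide the signal among $n/\log n$ random directions and exchange them one at a time.

\subsection{A conformal change of variable}

Let $r=\rho(1-1/\kappa)$, and define
\[
\Phi(z)=\int_r^z\frac{\mathrm du}{\sqrt{u(u-r)(1-ru)}},\qquad
H=\int_0^r\frac{\mathrm du}{\sqrt{u(r-u)(1-ru)}} .
\]
The rates are expressed through
\begin{equation}\label{eq:alpha}
\alpha=\frac{\Phi(\rho)}{2\Phi(1)},\qquad R=e^{\pi\Phi(1)/H},\qquad Z=R^{2\alpha},\qquad\zeta=\frac{Z+Z^{-1}}2 .
\end{equation}
These depend only on $d/n$ and $\kappa$. If $\kappa<\infty$, then $r<\rho<1$ and so $0<\alpha<1/2$. If $\kappa=\infty$, then $\zeta=1$, and we also use $\chi=2\pi^2/(H^2(1-\rho^2))$.

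\begin{lem}\label{lem:conf}
There is a conformal bijection $\psi:\cD\to\cB_R$, real on the real axis, that maps $[1/\kappa,1]$ decreasingly onto $[-1,1]$ and has $\psi(0)=\zeta$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $c\le\rho R\le C$, $\ R\ge1+c$, $\ Z\le C$, $\ \alpha\le\frac12-c$ and $Z/R\le1-c$.
\item If $\kappa<\infty$, then $\zeta\to(\kappa+1)/(\kappa-1)$ as $\rho\to0$.
\item If $\kappa=\infty$, then $\psi'(0)=-\chi$, $\ c\le\chi\le C$, and $1-\psi(\lambda)\le C\lambda$ on $[0,1]$. Also $\chi\to2$ as $\rho\to0$.
\end{enumerate}
\end{lem}

This is the classical map of a disk onto an ellipse, and Appendix~\ref{app:conf} verifies the stated properties. Extremal problems for bounded analytic functions also determine the rates in population recovery \citep{psw} and in stable extrapolation \citep{dt}. As in the latter work, we choose a Chebyshev degree at which growth on the ellipse balances the noise.

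\subsection{Minimax bounds}

\begin{thm}\label{thm:main}
Define
\[
N_\pm=\Big\lfloor\frac{\log(\sqrt n\,L^{\pm4})}{\log R}\Big\rfloor,\qquad
E_N=\begin{cases}\dfrac1{1+T_N(\zeta)},&\kappa<\infty,\\[2ex]\dfrac1{\chi\,(N+1)^2},&\kappa=\infty.\end{cases}
\]
Then, uniformly over $d\ge n/(1-\delta)$,
\[
(1-o(1))\,E_{N_+}\le\cM_\kappa(n,d)\le(1+o(1))\,E_{N_-}.
\]
\end{thm}

\begin{proof}
We use Lemma~\ref{lem:conf} throughout. It gives $0\le N_\pm\le CL$.

\emph{Upper bound for $\kappa<\infty$.} Let $N=N_-$, and set
\[
g(\lambda)=E_N\big(1+T_N(\psi(\lambda))\big),\qquad h(\lambda)=\frac{1-g(\lambda)}\lambda .
\]
Since $g(0)=1$, the function $h$ is analytic on $\cD$. We have $|1-g|=E_N|T_N(\zeta)-T_N\circ\psi|\le2E_NR^N$, so the maximum principle gives $|h|\le C\rho R^NE_N$. On $[1/\kappa,1]$ we have $0\le g\le2E_N$. Hence
\begin{equation}\label{eq:bias}
Q-\int h\md\nu=\int g\,\lambda^{-1}\md\nu\in[0,2E_N].
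\end{equation}
By Lemma~\ref{lem:analytic}, the estimator $\widehat I_h+E_N$ has risk at most
\[
E_N\big(1+Cn^{-1/2}R^NL^{5/2}\big)\le E_N(1+CL^{-3/2}).
\]

\emph{Upper bound for $\kappa=\infty$.} Let $N=N_-$, and set
\[
g(\lambda)=E_N\big(1-T_{N+1}(\psi(\lambda))\big),\qquad h(\lambda)=\frac{\lambda-g(\lambda)}{\lambda^2}.
\]
Since $T_m'(1)=m^2$, we have $g(0)=0$ and $g'(0)=1$. Thus $h$ is analytic, and
\[
|h|\le C(\rho+\rho^2R^{N+1}E_N)\le C\rho(1+R^NE_N).
\]
Now $Q-\int h\md\nu=\int g\,\lambda^{-2}\md\nu\in[0,2E_N]$, because $\|S_*\|_F\le1$. So $\widehat I_h+E_N$ has risk at most $E_N(1+CL^{-3/2})+Cn^{-1/2}L^{5/2}$. The last term is negligible, since $E_N\ge cL^{-2}$.

\emph{Lower bound for $\kappa<\infty$.} Let $N=N_+$. Take the nodes $t_i=\cos(i\pi/N)$ for $0\le i\le N$, with the single node $t_0=1$ if $N=0$. Let $\ell_i$ be their Lagrange polynomials, and put $\lambda_i=\psi^{-1}(t_i)$ and $w_i=\ell_i(\zeta)$. The sign of $w_i$ is $(-1)^i=T_N(t_i)$. Hence $\sum w_i=1$ and $\sum|w_i|=T_N(\zeta)$.

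Let $\pi_1$ and $\pi_0$ be the positive and negative parts of $2E_N\sum_iw_i\delta_{\lambda_i}$. Their masses are $1$ and $1-2E_N$. Set $\mathrm d\nu_i=(1-1/L)\lambda\md\pi_i$, so that $q_1-q_0=2(1-1/L)E_N$.

Let $f$ be analytic on $\cD$ with $|f|\le M$, and expand $f\circ\psi^{-1}$ by \eqref{eq:cheb}. Interpolation is exact up to degree $N$, and $Z^m/2\le T_m(\zeta)\le Z^m$. Therefore
\[
\Big|f(0)-\sum_iw_if(\lambda_i)\Big|
\le\sum_{m>N}2MR^{-m}\big(T_m(\zeta)+T_N(\zeta)\big)
\le CM\,T_N(\zeta)R^{-N-1}.
\]
Take $f=\lambda(1-\lambda)^j$, for which $f(0)=0$ and $M=2\rho^{-j-1}$. Since $R^{N+1}>\sqrt nL^4$, we get
\begin{equation}\label{eq:mom}
|m_j|\le C\rho^{-j-1}R^{-N-1}\le C\eta\rho^{-j}L^{-4},
\end{equation}
which implies \eqref{eq:match}. Finally $E_N\ge\frac12(\sqrt nL^4)^{-2\alpha}$, so $\sqrt{L/n}=o(E_N)$. Lemma~\ref{lem:lower} gives the claim.

\emph{Lower bound for $\kappa=\infty$.} Let $N=N_+$ and $K=N+1$. Take the nodes $t_i=\cos(i\pi/K)$ for $0\le i\le K$, and put $\lambda_i=\psi^{-1}(t_i)$ and $w_i=\ell_i'(1)$. The sign of $w_i$ is again $(-1)^i$. Hence $\sum w_i=0$ and $\sum|w_i|=T_K'(1)=K^2$. The positive and negative parts $\pi_1,\pi_0$ of $2K^{-2}\sum_iw_i\delta_{\lambda_i}$ are therefore probability measures.

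Set $\mathrm d\nu_i=(1-1/L)\lambda^2\md\pi_i$. This removes the atom at $\lambda_0=0$, and the other atoms are at least $c(1-t_1)\ge L^{-3}$. For $f$ as above, $(f\circ\psi^{-1})'(1)=-f'(0)/\chi$. So \eqref{eq:cheb} gives
\[
\Big|2E_Nf'(0)+\int f\md(\pi_1-\pi_0)\Big|
\le\frac2{K^2}\sum_{m>K}2MR^{-m}(m^2+K^2)\le CM\rho R^{-N-1}.
\]
The choice $f=\lambda^2(1-\lambda)^j$, with $M=4\rho^{-j-2}$, gives \eqref{eq:mom}. The choice $f=\lambda$, with $M=2/\rho$, gives $|q_1-q_0|\ge2(1-1/L)E_N-Cn^{-1/2}$. Since $E_N\ge cL^{-2}$, Lemma~\ref{lem:lower} completes the proof.
\end{proof}

The next theorem evaluates these bounds. Its first two parts settle the proportional regime.

\begin{thm}\label{thm:rates}
Let $n\le(1-\delta)d$ and $n\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa<\infty$, then
\[
c\,n^{-\alpha}(\log n)^{-4}\le\cM_\kappa(n,d)\le C\,n^{-\alpha}(\log n)^4 .
\]
\item If $d=n^{1+o(1)}$, then
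\[
\cM_\infty(n,d)\sim\frac{2(1-\rho^2)}{\log^2n}\left(\int_\rho^1\frac{\mathrm du}{\sqrt{u(u-\rho)(1-\rho u)}}\right)^2 .
\]
\item Let $n=d^{s+o(1)}$, where $0<s<1$ and $1/(1-s)$ is not an integer. With $K=\lfloor1/(1-s)\rfloor$,
\[
\cM_\infty(n,d)\to\frac1{2K^2},\qquad
\cM_\kappa(n,d)\to\frac1{1+T_{K-1}\big(\frac{\kappa+1}{\kappa-1}\big)}\quad(\kappa<\infty).
\]
\end{enumerate}
\end{thm}

\begin{proof}
For (i), $E_{N_\pm}$ is within constant factors of $Z^{-N_\pm}$, and hence of $(\sqrt nL^{\pm4})^{-2\alpha}$. For the other parts we use $\log R=\frac12\log(d/n)+O(1)$. In (ii) this gives $N_\pm+1\sim L/(2\log R)$, so that
\[
E_{N_\pm}\sim\frac{4\log^2R}{\chi L^2}=\frac{2(1-\rho^2)\Phi(1)^2}{L^2}.
\]
In (iii) it gives $N_\pm=\lfloor s/(1-s)\rfloor=K-1$ for large $n$. We then apply the limits in Lemma~\ref{lem:conf}.
\end{proof}

\begin{rem}
For $d<n$, the least squares residuals estimate the stitching error with standard deviation at most $\sqrt{2/(n-d)}$. For $\kappa<\infty$, the exponent $\alpha$ tends to $1/2$ as $d/n\downarrow1$. Thus the optimal exponent is continuous at $d=n$ and leaves the parametric value exactly there. For $\kappa=\infty$, the rate changes from polynomial to logarithmic at the same point.
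\end{rem}

\begin{rem}
Let $\epsilon<1/2$ not be of the form $1/(2K^2)$. By part (iii), accuracy $\epsilon$ over $\cP_\infty$ has sample complexity $d^{1-1/\lceil(2\epsilon)^{-1/2}\rceil+o(1)}$. For $1/2<s<2/3$ the limiting risk is $1/8$, and $\widehat A_0+1/8$ attains it, because
\[
Q-\E\widehat A_0=\int\lambda(1-\lambda)\,\lambda^{-2}\md\nu\in[0,1/4].
\]
In this range, ordinary kernel alignment is an asymptotically minimax summary of the data.
\end{rem}

\begin{rem}
Evaluating $\widehat I_h$ directly takes $n^{O(\log n)}$ operations. Color coding \citep{ayz} gives polynomial time at an arbitrarily small cost in the exponent. Form $B=\lceil C'L\rceil$ disjoint blocks of $\lfloor n/B\rfloor$ samples, and average only over tuples from distinct blocks. These averages take $2^B\operatorname{poly}(n,d,k)$ operations by dynamic programming over sets of blocks. For $l\le B/2$ there are at least $\frac12n^le^{-l^2/B}$ such $l$-tuples. The proof of Lemma~\ref{lem:var} applies with this count and loses a factor $e^{(J+2)^2/(2B)}$. So for every $\epsilon>0$, a large $C'$ gives risk $O(n^{-\alpha+\epsilon})$ over $\cP_\kappa$, $\kappa<\infty$.
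\end{rem}

The same exponent governs the effect of one variable after adjusting for many others, when no sparsity is assumed.

\begin{cor}\label{cor:coef}
Let $\kappa<\infty$. Consider all centered Gaussian vectors $(x,t,u)\in\R^d\times\R\times\R$ with $\kappa^{-1}I\preceq\Cov(x)\preceq I$, $\Var t=\Var u=1$ and $\Var(t\mid x)\ge1/2$. Let $\tau$ be the coefficient of $t$ in the linear regression of $u$ on $(t,x)$. The minimax expected absolute error for $\tau$ lies between $cn^{-\alpha}L^{-4}$ and $Cn^{-\alpha}L^4$.
\end{cor}

\begin{proof}
We have
\[
\tau=\frac{\Cov(t,u\mid x)}{\Var(t\mid x)}=\frac{\Var(t+u\mid x)-\Var(t-u\mid x)}{4\Var(t\mid x)}.
\]
The statistic $\widehat I_h$ is a quadratic form in the labels. By \eqref{eq:bias} and scaling, it estimates the explained variance of any scalar target $y$ with expected error at most $3E_{N_-}\Var y$. Subtracting it from the empirical second moment of $y$ estimates $\Var(y\mid x)$. Do this for $y\in\{t,t+u,t-u\}$, and clip the estimate of $\Var(t\mid x)$ to $[1/2,1]$. This gives the upper bound.

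For the lower bound, take $(x,y)$ from $\cP_\kappa$ with $k=1$. Draw an independent $u\sim N(0,1)$ and set $t=(y+u)/\sqrt2$. The resulting law is in the class, and $\tau=\sqrt2/(2-Q)$. Thus $Q=2-\sqrt2/\tau$ is a Lipschitz function of $\tau\in[1/\sqrt2,\sqrt2]$, and Theorem~\ref{thm:rates}(i) applies.
\end{proof}

These results limit the error bars that can accompany linear comparisons of wide representations. When $d/n\to\gamma>1$, no estimator of the stitching error has error of order $n^{-1/2}$ uniformly over $\cP_\kappa$, however close $\kappa$ is to one. The loss is due entirely to the unknown covariance: if $\Sigma$ is known, $\widehat A_0$ applied to whitened features has error $O(n^{-1/2})$.

\section{Conclusion}\label{sec:concl}

We determined how accurately the error of the best linear map can be estimated when the covariance is unknown and the dimension exceeds the sample size by at least a constant factor. Higher-order kernel alignments are optimal, and their accuracy is set by the cost of continuing an analytic function from the spectrum to the origin. The lower bounds apply to every model class containing the Gaussian ones. The upper bounds assume Gaussian data and a known $\kappa$. Removing these assumptions and closing the logarithmic gap in Theorem~\ref{thm:rates}(i) remain open.

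\section{Appendix}

\subsection{Variance of the alignments}\label{app:var}

We prove Lemma~\ref{lem:var}. The first step bounds a U-statistic built from a chain of centered rank-one matrices. Such chains also appear in higher-order influence functions \citep{robins}.

\begin{lem}\label{lem:chain}
Let $g_1,\dots,g_n$ be independent $N(0,I_{d+1})$ vectors, and let $W_i=g_ig_i^T-I$. Let $B$ be a complex matrix and $u,u'$ complex vectors, all of norm at most one. For $1\le l\le\sqrt n$, the average
\[
U=\operatorname*{avg}_{i_1,\dots,i_l\ \mathrm{distinct}}u^TW_{i_1}BW_{i_2}\cdots BW_{i_l}u'
\]
satisfies $\E|U|^2\le30\,l\rho^{-2l}/d$.
\end{lem}

\begin{proof}
Write $F(i_1,\dots,i_l)$ for the summand and $D=d+1$. Summands with different index sets are orthogonal, so
\[
\E|U|^2=\frac1{n(n-1)\cdots(n-l+1)}\sum_{\sigma\in S_l}\E\big[F(1,\dots,l)\,\overline{F(\sigma_1,\dots,\sigma_l)}\big].
\]
Use $\E\,W_{ab}W_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$ for each of the $l$ matrices. The sum becomes a sum over $2^ll!$ diagrams, each of which identifies the $2l$ index positions of the second chain with those of the first.

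Each chain joins these positions by $l-1$ edges, which carry its copies of $B$, and has two ends. A diagram therefore consists of two paths and some cycles. A path contributes at most $1$ in absolute value. A cycle is the trace of a product of contractions and contributes at most $D$.

Add to each chain an edge joining its two ends. The first chain gives a fixed perfect matching $M_0$ of the $2l$ positions, and the second gives a perfect matching $M$. The diagram is determined by $M$ together with the choice and orientation of the added edge. So at most $2l$ diagrams give the same $M$. Each has at most $\operatorname{cyc}(M_0\cup M)-1$ cycles, where $\operatorname{cyc}$ counts cycles. Wick's formula gives
\[
\sum_MD^{\operatorname{cyc}(M_0\cup M)}=\E\|g_1\|^{2l}=D(D+2)\cdots(D+2l-2).
\]
The sum over diagrams is thus at most $2l(d+2l)^{l-1}\le2e^2l\,d^{l-1}$. Finally $n(n-1)\cdots(n-l+1)\ge n^l/2$ and $4e^2<30$.
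\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Both $\widehat\mu_j$ and $\mu_j$ are sums over the coordinates of $y$, and each term is quadratic in its coordinate. The variances of the coordinates sum to one. By the triangle inequality, it suffices to treat $k=1$. In that case
\[
\widehat\mu_j=\operatorname*{avg}_{i_0,\dots,i_{j+1}\ \mathrm{distinct}}
(y_{i_0}x_{i_0})^T(I-x_{i_1}x_{i_1}^T)\cdots(I-x_{i_j}x_{i_j}^T)(y_{i_{j+1}}x_{i_{j+1}}).
\]
Write $x_i=\Gamma g_i$ and $y_i=f^Tg_i$, with $\Gamma\Gamma^T=\Sigma$ and $\|f\|=1$. With $\Theta=I-\Sigma$,
\[
y_ix_i=\Gamma(I+W_i)f,\qquad I-x_ix_i^T=\Theta-\Gamma W_i\Gamma^T .
\]
For complex $|w|<1$, let
\[
B(w)=\sum_{m\ge0}w^m\,\Gamma^T\Theta^m\Gamma=\Gamma^T(I-w\Theta)^{-1}\Gamma .
\]
Its norm is the maximum of $\lambda/|1-w(1-\lambda)|$ over the eigenvalues $\lambda$ of $\Sigma$, which is at most one.

Expand the product defining $\widehat\mu_j$. Group the terms by the number $t\le j$ of interior factors that contribute a $W$, and by the indicators $a,b\in\{0,1\}$ that the two end factors do. The group $t=a=b=0$ equals $\mu_j$. In a general group, the remaining $j-t$ copies of $\Theta$ are distributed among $t+1$ gaps in all possible ways. The group therefore equals $(-1)^t$ times the coefficient of $w^{j-t}$ in
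\[
\operatorname{avg}\ f^TW^a\,B(w)\,\underbrace{WB(w)\cdots WB(w)}_{t\text{ times}}\,W^bf ,
\]
where the $l=t+a+b$ copies of $W$ receive distinct indices.

Lemma~\ref{lem:chain} applies to this average, with end vectors $f$ or $B(w)f$. By Cauchy's formula on $|w|=\rho$ and Minkowski's inequality, each group with $l\ge1$ has $L^2$ norm at most
\[
\rho^{t-j}\sqrt{30\,l/d}\;\rho^{-l}\le\sqrt{30(j+2)}\;\eta\rho^{-j}.
\]
Here we used $l-t\le2$ and $\rho^{-2}/\sqrt d=\eta$. There are at most $4(j+1)$ groups, and $4\sqrt{30}<22$.
\end{proof}

\subsection{Construction of indistinguishable models}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
We take $y$ scalar.

\emph{Step 1: the priors.} Let $P=\lfloor n/L\rfloor$, and let $v_1,\dots,v_P$ be a uniformly random orthonormal frame in $\R^d$. Independently, draw i.i.d.\ marks $(\lambda_p,\iota_p)$. For $i\in\{0,1\}$, a mark equals $(\lambda,i)$ with probability $\nu_i(\{\lambda\})/2$. With the remaining probability it equals $(1,*)$. This is well defined because each $\nu_i$ has mass at most one.

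For $\omega\in\{0,1\}^P$, put $a_p=\mathbf 1\{\iota_p=\omega_p\}$ and
\[
\Sigma=I-\sum_p(1-\lambda_p)v_pv_p^T,\qquad
\beta=\sqrt{\frac2P}\sum_p\frac{a_p}{\lambda_p}v_p,\qquad
Q=\beta^T\Sigma\beta=\sum_p\frac{2a_p}{P\lambda_p}.
\]
If $Q<1$, draw $n$ samples with $x\sim N(0,\Sigma)$ and $y=\beta^Tx+\sqrt{1-Q}\,\xi$, where $\xi\sim N(0,1)$ is independent of $x$. Otherwise draw standard Gaussian samples. Let $\PP_\omega$ be the resulting mixture law of the data. Write $\PP_0$ and $\PP_1$ for the two constant choices of $\omega$.

Both $Q$ and $\|\beta\|^2$ are sums of $P$ independent terms in $[0,2L^6/P]$. By Hoeffding's inequality, each of them, and each partial sum, exceeds its mean by $1/(2L)$ with probability at most
\begin{equation}\label{eq:hoeff}
\exp\big(-P/(8L^{14})\big)\le n^{-2}.
\end{equation}
For every $\omega$ we have $\E Q\le1-1/L$. For $\omega\equiv i$ we have
\[
\E Q=q_i,\qquad\E\|\beta\|^2=\int\lambda^{-2}\md\nu_i,\qquad
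\Var Q\le\frac2P\int\lambda^{-2}\md\nu_i\le\frac{CL}n .
\]
In particular, for $\omega\equiv i$ the event that $Q<1$ and the model belongs to $\cP_\kappa$ has probability at least $1-2n^{-2}$.

\emph{Step 2: exchanging one direction.} Let $\omega,\omega'$ differ only in coordinate $p$. Condition on the vectors and marks with indices $p'\ne p$, and put
\[
\sigma^2=1-\sum_{p'\ne p}\frac{2a_{p'}}{P\lambda_{p'}}.
\]
By \eqref{eq:hoeff}, $\sigma^2\ge1/(2L)$ except with probability $n^{-2}$. We work on this event, on which $Q<1$ for every value of the remaining mark.

Let $x'$ be the projection of $x$ onto the orthogonal complement of the conditioned vectors. This space has dimension $d'=d-P+1$, and $v=v_p$ is uniform on its unit sphere. Let
\[
y'=\sigma^{-1}\Big(y-\sum_{p'\ne p}\langle\beta,v_{p'}\rangle\langle x,v_{p'}\rangle\Big).
\]
Observing $(x,y)$ is equivalent to observing $(x',y')$ and the coordinates $\langle x,v_{p'}\rangle$. These coordinates are independent of $(x',y')$ and have the same law under $\omega$ and $\omega'$, so they can be ignored. Given $v$ and the remaining mark, $(x',y')$ is centered Gaussian with
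\[
\Cov(x')=I-\theta vv^T,\qquad\Cov(x',y')=a_pb\,v,\qquad\Var y'=1.
\]
Here $\theta=1-\lambda_p$, and
\begin{equation}\label{eq:b}
b^2=\frac2{P\sigma^2}\le\frac{4L}P\le\frac{5L^2}n .
\end{equation}
Let $\Lambda_{\theta,b}$ be the likelihood ratio of $n$ such samples with $a_p=1$, relative to the standard Gaussian and averaged over $v$. Up to sign, the conditional likelihood ratios under $\omega$ and $\omega'$ differ by $\Delta/2$, where
\[
\Delta=\int(\Lambda_{1-\lambda,b}-\Lambda_{1-\lambda,0})\md(\nu_1-\nu_0)(\lambda).
\]
The conditional total variation distance is at most $\|\Delta\|$, where the norm is that of $L^2$ under the standard Gaussian.

\emph{Step 3: an exact formula.} Let $A,A'$ be symmetric matrices of norm less than one. Gaussian integration shows that the likelihood ratios of $N(0,I-A)$ and $N(0,I-A')$ have inner product $\det(I-AA')^{-1/2}$.

In our case $A=\theta vv^T-b(ve^T+ev^T)$, where $e$ is the direction of $y'$. Its norm is less than one because $\theta+b^2<1$. For a second matrix with parameters $(\theta',b',v')$, a $2\times2$ computation gives
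\[
\det(I-AA')=(1-bb't)^2-\theta\theta't^2,\qquad t=\langle v,v'\rangle .
\]
This depends on $b,b'$ only through their product. Hence
\[
\langle\Lambda_{\theta,b}-\Lambda_{\theta,0},\ \Lambda_{\theta',b}-\Lambda_{\theta',0}\rangle
=\E_t\Big[\big((1-b^2t)^2-\theta\theta't^2\big)^{-n/2}-(1-\theta\theta't^2)^{-n/2}\Big].
\]
Write $(z)_j=z(z+1)\cdots(z+j-1)$. The binomial series in $\theta\theta'$ converges uniformly in $t$, since $\theta,\theta'<1-b^2$. Integrating it against $\nu_1-\nu_0$ in both variables gives
\begin{equation}\label{eq:series}
\|\Delta\|^2=\sum_{j\ge0}m_j^2V_j,\qquad
V_j=\frac{(n/2)_j}{j!}\,\E_t\Big[t^{2j}\big((1-b^2t)^{-n-2j}-1\big)\Big].
\end{equation}

\emph{Step 4: bounding the series.} The odd moments of $t$ vanish, and $\E t^{2j}=(1/2)_j/(d'/2)_j$. Also $d'\ge(1-1/L)d$, so $n/d'\le1-\delta/2$. Therefore
\begin{equation}\label{eq:gam}
\gamma_j:=\frac{(n/2)_j}{j!}\E t^{2j}\le\prod_{i<j}\frac{n+2i}{d'+2i}\le\min\big\{1,\ (n/d')^je^{j^2/n}\big\}.
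\end{equation}

First let $j\le\sqrt n$, and put $m=n+2j\le2n$. The expectation in $V_j$ equals
\[
\sum_{l\ge1}\frac{(m)_{2l}}{(2l)!}\,b^{4l}\,\E t^{2j+2l}.
\]
The ratio of term $l+1$ to term $l$ is
\[
b^4\,\frac{(m+2l)(m+2l+1)}{(2l+1)(2l+2)}\cdot\frac{2j+2l+1}{d'+2j+2l}.
\]
The first fraction is at most $2+2m^2/(2l+1)^2$. The second is at most $\min\{1,(2j+1)(2l+1)/d'\}$. So the ratio is at most $2b^4+2b^4m^2(2j+1)/d'$, which is below $1/2$ by \eqref{eq:b}. The sum is thus at most twice its first term, and
\[
0\le V_j\le m(m+1)\,b^4\,\frac{2j+1}{d'}\,\gamma_j\le C\,\frac{b^4}{\eta^2}\,(j+1)\Big(\frac n{d'}\Big)^j .
\]
Choose $J_0\le CL$ with $\sum_{j>J_0}(j+1)(1-\delta/2)^j\le n^{-2}$. For $j\le J_0$ we use \eqref{eq:match} and $(d/d')^j\le C$. For $j>J_0$ we use $|m_j|\le1$. Since $\eta^{-2}\le n$,
\[
\sum_{j\le\sqrt n}m_j^2V_j\le Cb^4\big(L^{-4}+n^{-1}\big)\le Cb^4L^{-4}.
\]

Now let $j>\sqrt n$. We have $|m_j|\le(1-L^{-3})^j$, and \eqref{eq:gam} gives $V_j\le(1-b^2)^{-n-2j}$. By \eqref{eq:b},
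\[
\sum_{j>\sqrt n}m_j^2V_j\le e^{10L^2}\sum_{j>\sqrt n}\big(1-\tfrac12L^{-3}\big)^{2j}\le n^{-4}.
\]
Substituting both bounds in \eqref{eq:series} yields
\[
\|\Delta\|\le Cb^2L^{-2}+n^{-2}\le\frac C{PL}+n^{-2}.
\]

\emph{Step 5: the risk bound.} Removing the conditioning gives $\TV(\PP_\omega,\PP_{\omega'})\le C/(PL)+2n^{-2}$. Changing the $P$ coordinates in turn gives $\TV(\PP_0,\PP_1)\le C/L$.

We may restrict to estimators with values in $[0,1]$. Each of them satisfies
\[
\E_0|\widehat Q-q_0|+\E_1|\widehat Q-q_1|\ge|q_1-q_0|\big(1-\TV(\PP_0,\PP_1)\big).
\]
By Step 1, each term on the left is at most $\sup_{\cP_\kappa}\E|\widehat Q-Q|+C\sqrt{L/n}+2n^{-2}$. This proves the lemma.
\end{proof}

\subsection{The conformal map}\label{app:conf}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
By the Schwarz--Christoffel formula, $\Phi$ maps the upper half-plane conformally onto a rectangle. The points $r,1/r,\infty,0$ go to its vertices $0$, $\Phi(1/r)$, $\Phi(1/r)+iH$, $iH$.

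The inversion $z\mapsto1/\bar z$ preserves the half-plane, exchanges $r$ with $1/r$, and exchanges $0$ with $\infty$. It therefore corresponds to the reflection of the rectangle in its vertical midline. Hence the upper half of the unit disk is mapped onto $(0,\Phi(1))\times(0,H)$.

The function $w\mapsto\cosh(\pi w/H)$ maps this smaller rectangle onto the upper half of $\cB_R$. It sends the bottom, left and top sides to the real axis. By Schwarz reflection,
\[
\psi(\lambda)=\cosh\Big(\frac\pi H\,\Phi\big(\rho(1-\lambda)\big)\Big)
\]
extends to a conformal bijection $\cD\to\cB_R$. The interval $[1/\kappa,1]$ corresponds to the left side of the rectangle, so it is mapped decreasingly onto $[-1,1]$. Also $\psi(0)=\cosh(\log Z)=\zeta$.

For the estimates, we bound the factor $1-ru$ in the two integrals. For $r\le z\le1$,
\[
\pi\le H\le\frac\pi{\sqrt{1-r}},\qquad
\arccosh\Big(\frac{2z}r-1\Big)\le\Phi(z)\le\frac1{\sqrt{1-r}}\arccosh\Big(\frac{2z}r-1\Big).
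\]
Thus $\log R=(1+O(r))\arccosh(2/r-1)=\log(1/\rho)+O(1)$. For $\kappa<\infty$ we also get
\[
\log Z=(1+O(\rho))\arccosh\frac{\kappa+1}{\kappa-1},
\]
while $Z=1$ for $\kappa=\infty$. This proves (ii) and the bounds on $\rho R$ and $Z$.

The functions $R>1$ and $\alpha<1/2$ are continuous in $\rho\in(0,\sqrt{1-\delta}]$. As $\rho\to0$, we have $R\to\infty$ and $\alpha\to0$. Hence $R\ge1+c$ and $\alpha\le\frac12-c$, and so $Z/R=R^{2\alpha-1}\le1-c$. This proves (i).

Finally, let $\kappa=\infty$, so that $r=\rho$. As $z\downarrow r$, we have $\Phi(z)^2\sim4(z-r)/(r(1-r^2))$. This gives $\psi'(0)=-\chi$. The bounds on $H$ give $c\le\chi\le C$, and $\chi\to2$ as $\rho\to0$. For $\lambda\in[0,1]$ we have $\psi(\lambda)=\cos\varphi$, where
\[
\varphi=\frac\pi H\int_{r(1-\lambda)}^r\frac{\mathrm du}{\sqrt{u(r-u)(1-ru)}}\le\frac{2\arcsin\sqrt\lambda}{\sqrt{1-r}} .
\]
Therefore $1-\psi(\lambda)\le\varphi^2/2\le C\lambda$, which proves (iii).
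\end{proof}

\end{document}
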